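\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[leqno]{amsmath}
\usepackage{amsthm,amssymb,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{tcolorbox}
\usepackage{enumitem}
\usepackage[sort]{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtcolorbox{probbox}{arc=6pt,colback=white,colframe=black!50,boxsep=1pt,left=6pt,right=6pt,top=4pt,bottom=4pt}
\newcommand{\searchprob}[3]{
\begin{center}\begin{minipage}{0.96\linewidth}\begin{probbox}
\textsc{#1}\\[0.2ex]\textbf{Input:} #2\\[0.2ex]\textbf{Goal:} #3
\end{probbox}\end{minipage}\end{center}}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Claim}[Th]{Claim}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}

\DeclareMathOperator\OPT{OPT}
\DeclareMathOperator\gap{gap}
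\newcommand{\eps}{\varepsilon}

\title{Solving stable marriage and roommates problems in\\ polylogarithmic parallel time by deleting few extra agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A roommates instance need not have a stable matching, but a smallest set of agents whose deletion creates one can be found in polynomial time. No polylogarithmic-time parallel algorithm is known for this task, even in the marriage case, where nobody has to be deleted. We show that such an algorithm exists once a small fraction of additional agents may be deleted.

Given an instance with $n$ agents and strict preference lists of arbitrary length, and $1/n\le\eps\le1$, we delete at most $\eps n$ agents more than the optimum and find a matching that has no blocking pair among the remaining agents. The algorithm is deterministic, the number of processors is linear in the size of the input, and the running time is $O(\eps^{-2}\log^5n+\eps^{-4}\log^2n)$.

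The method is also local. If a bound $d$ on the average list length is known, then a randomized version achieves the same bound in expectation, in a number of communication rounds that is polynomial in $\log d$ and $1/\eps$ and does not depend on $n$. It follows that the optimum can be estimated within $\eps n$ from a number of queries depending only on $d$ and $\eps$. In particular, the existence of a stable matching is a testable property of roommates instances with bounded lists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Gale and Shapley~\cite{GS} proved in 1962 that every marriage instance has a stable matching, and observed that this fails for roommates. Both problems are by now well understood from the point of view of sequential computation; see~\cite{Manlove} for an overview. Much less is known about parallel computation. The classical algorithms follow chains of proposals and rejections, and these chains can be very long.

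This paper connects that question to the study of instance modifications. Deleting agents is a natural way to restore the existence of a stable matching. We ask whether deleting slightly more agents than necessary also removes the need for a long sequential computation.

\paragraph{Previous work.}

Irving~\cite{Irving} gave a polynomial-time algorithm for the roommates problem. Tan~\cite{Tan91} characterized the instances without a stable matching by the odd cycles of a stable partition, and in~\cite{Tan90} he showed how to delete the minimum number of agents. B\'erczi, Cs\'aji and Kir\'aly~\cite{BCK} gave a short proof that this minimum equals the number of odd cycles. They also proved that the problem is NP-hard with weights, with capacities, or when only prescribed agents may be deleted. Their vertex deletion problem is our starting point.

Mayr and Subramanian~\cite{MS,Sub} showed that stable marriage is complete for the class CC of comparator circuit problems, which is conjectured not to be contained in NC; see Cook, Filmus and L\^e~\cite{CFL}. Feder, Megiddo and Plotkin~\cite{FMP} used an interior point method to find a stable matching in parallel time $\sqrt m$, up to logarithmic factors, where $m$ is the number of acceptable pairs. For complete lists this bound is linear in the number of agents.

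Faster algorithms are known for relaxations of the marriage problem. Flor\'een et al.~\cite{FKPS} stop the Gale--Shapley algorithm early and obtain a matching $M$ with at most $\eps|M|$ blocking pairs; see also Hassidim et al.~\cite{HMV}. Deleting one agent from each blocking pair, together with its partner, then gives a stable matching. However, the number of rounds is polynomial in the length of the lists. Ostrovsky and Rosenbaum~\cite{OR} handle arbitrary lists in polylogarithmically many rounds, and Chang and Chatterjee~\cite{CC} in a constant number of rounds with shared randomness, but these algorithms allow $\eps m$ blocking pairs. With complete lists, that guarantee permits every agent to be in linearly many blocking pairs. All of these algorithms rely on the bipartition of the agents. For roommates with complete lists, Rosenbaum~\cite{Ros} proved that deciding the existence of a stable matching requires $\Omega(n^2)$ Boolean queries.

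\paragraph{Our results.}

Let $\OPT$ denote the minimum number of agents whose deletion leaves an instance with a stable matching. For strict preferences and $1/n\le\eps\le1$, we give a deterministic parallel algorithm that deletes at most $\OPT+\eps n$ agents and finds a stable matching of the rest in time $O(\eps^{-2}\log^5n+\eps^{-4}\log^2n)$. This is an NC algorithm whenever $1/\eps$ is polylogarithmic. In the error term, $n$ can even be replaced by the size of a minimum vertex cover of the acceptability graph. To our knowledge, the result is new already for marriage instances with complete lists, where $\OPT=0$. Stability is claimed only among the remaining agents, and we do not place exact stable marriage in NC. In fact, an NC algorithm with error $n^{1-c}$ for any constant $c>0$ would do so.

If the agents know a bound $d$ on the average list length, then they can run a randomized version of the algorithm themselves, using short messages and a number of rounds polynomial in $\log d$ and $1/\eps$. The bound on the number of deletions then holds in expectation. Compared with stopping the Gale--Shapley algorithm early, the dependence on the list length improves exponentially, and the graph need not be bipartite. As a consequence, $\OPT$ can be estimated within $\eps n$ from a number of queries that is independent of $n$ and, for fixed $\eps$, quasi-polynomial in $d$.

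The algorithm makes no proposals. It repeatedly computes a weight for each acceptable pair, and lets every agent cut its list just below the weighted median. The weights satisfy the linear stability inequalities studied by Roth, Rothblum and Vande Vate~\cite{RRV} and by Abeledo and Rothblum~\cite{AR}. Teo and Sethuraman~\cite{TS} showed how to round an exact solution of the corresponding linear program by arranging the weights as intervals. That rounding is not available to us, since our errors are much larger than a typical weight. Instead we prove that, for a point near the central path of the associated complementarity problem, cutting the lists halves the current bound on the number of pairs and harms very few agents. Such a point is obtained by averaging a simple multiplicative process. This step follows the ideas behind parallel algorithms for positive linear programs~\cite{LN,Young} and the classical analysis of time averages in Lotka--Volterra systems~\cite{HS}. A central path, for a different formulation, is also the basis of~\cite{FMP}.

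\medskip

Section~\ref{sec:prelim} collects the definitions and the known results that we use. Section~\ref{sec:trunc} measures the harm caused by truncating preference lists. Section~\ref{sec:red} contains the main step, which removes many edges with little harm. The parallel and distributed algorithms are given in Section~\ref{sec:del}, and Section~\ref{sec:est} treats estimation from queries.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Basic notations.}

Throughout, $G=(V,E)$ is a simple graph with $n$ vertices and $m$ edges, and $E(v)$ is the set of edges at $v$. We write $G-S$ for the graph obtained by deleting the vertex set $S$. To \emph{isolate} a vertex means to remove its edges while keeping the vertex itself. The minimum size of a vertex cover is denoted by $\tau(G)$. Clearly $\tau(G)\le n$ and $m\le n\tau(G)$. A subgraph of $G$ of maximum degree at most $2$ has at most $2\tau(G)$ edges and at most $3\tau(G)$ non-isolated vertices. For $x\in\mathbb R_+^E$ we put $x(v)\coloneqq\sum_{e\in E(v)}x_e$, and for $\lambda\in\mathbb R_+^V$ we put $\lambda(V)\coloneqq\sum_v\lambda_v$. We write $\log$ for the binary logarithm. No attempt is made to optimize constants.

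\paragraph{Stable matchings.}

A \emph{roommates instance} consists of a graph $G$ and a strict order $>_v$ on $E(v)$ for each vertex $v$. It is a \emph{marriage instance} if $G$ is bipartite. Subgraphs inherit the orders, so we denote an instance by its graph. An edge $e$ \emph{blocks} a matching $M$ if each end of $e$ is unmatched or prefers $e$ to its edge in $M$. A matching without blocking edges is \emph{stable}. Following~\cite{BCK}, we call $S\subseteq V$ \emph{removable} if $G-S$ has a stable matching. The minimum size of a removable set is denoted by $\OPT(G)$.

The fixed points of a permutation $\pi$ of $V$ are called \emph{singletons}. The permutation is a \emph{stable partition} if
\begin{enumerate}[label=(\roman*)]\itemsep0em
\item for every non-singleton $v$, both $v\pi(v)$ and $v\pi^{-1}(v)$ are edges, and $v\pi(v)\ge_v v\pi^{-1}(v)$;
\item every edge $e$ has a non-singleton end $v$ with $v\pi^{-1}(v)\ge_v e$.
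\end{enumerate}
By an \emph{odd cycle} of $\pi$ we mean a cycle of odd length at least $3$.

\begin{Th}[Tan~\cite{Tan91}]\label{thm:tan}
Every roommates instance has a stable partition, and one can be computed in $O(n^2)$ time. All stable partitions of an instance have the same singletons.
\end{Th}

We denote this common set of singletons by $U(G)$.

\begin{Th}[Tan~\cite{Tan90}; B\'erczi, Cs\'aji and Kir\'aly~{\cite[Section~3]{BCK}}]\label{thm:bck}
The number of odd cycles of a stable partition of $G$ equals $\OPT(G)$. If one vertex is deleted from each odd cycle, then pairing consecutive vertices along the resulting paths and along the even cycles gives a stable matching of the remaining instance.
\end{Th}

\begin{Lemma}\label{lem:lip}
For every $Z\subseteq V$, we have $|\OPT(G-Z)-\OPT(G)|\le|Z|$.
\end{Lemma}
\begin{proof}
The inequality $\OPT(G)\le\OPT(G-Z)+|Z|$ is immediate. Conversely, let $M$ be stable in $G-S$, and let $Z'$ be the set of partners in $M$ of the vertices of $Z$. The edges of $M$ that avoid $Z$ form a stable matching of $G-(S\cup Z\cup Z')$, because no remaining vertex loses its partner. Hence $\OPT(G-Z)\le|S|+|Z'|\le|S|+|Z|$.
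\end{proof}

\paragraph{Models of computation.}

\emph{Parallel} algorithms run on a CREW PRAM with words of $O(\log n)$ bits. Each edge is given together with its positions in the lists of its two ends. We use that prefix sums and list ranking take $O(\log n)$ time with linearly many processors~\cite{JaJa}.

In a \emph{distributed} algorithm, each vertex is a processor with a unique identifier of $O(\log n)$ bits and with private random bits. Initially it knows its own list and the parameters of the algorithm. In each synchronous round, it may send one message along each of its edges. At the end, it has to know whether it is deleted and who its partner is.

\section{Preference truncations}
\label{sec:trunc}

In a \emph{truncation} of $G$, every vertex \emph{drops} a possibly empty final segment of its list. The result $G'$ has the same vertices as $G$, and it consists of the edges dropped by neither end. Let $C$ be the set of vertices that drop at least one edge. The \emph{loss} of the truncation is
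\[
\bigl|\{v\in U(G')\mid v\in C\text{ or }v\notin U(G)\}\bigr|.
\]
The algorithm never computes this number; it appears only in the analysis. We first show that the losses of successive truncations simply add up.

\begin{Th}\label{thm:assemble}
Let $G=G_0,G_1,\dots,G_r$ be obtained by successive truncations of total loss at most $\Lambda$, and let $\pi$ be a stable partition of $G_r$. Let $Z$ be the set of singletons of $\pi$ that dropped an edge in some step, and let $S$ consist of $Z$ and one vertex from each odd cycle of $\pi$. Then the pairing of Theorem~\ref{thm:bck} is a stable matching of $G-S$, and $|S|\le\OPT(G)+2\Lambda$.
\end{Th}
\begin{proof}
Suppose that $v\in Z$ dropped an edge in the step from $G_{i-1}$ to $G_i$. Let $j\ge i$ be the smallest index with $v\in U(G_j)$. Then $j=i$ or $v\notin U(G_{j-1})$, so in both cases $v$ is counted in the loss of step $j$. Thus $|Z|\le\Lambda$.

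We claim that the restriction of $\pi$ to $V\setminus Z$ is a stable partition of $G-Z$. Only condition (ii) has to be checked, and only for an edge $e$ of $G-Z$ that is not in $G_r$. Some end $v$ of $e$ dropped $e$, together with all of its remaining worse edges. As $v\notin Z$, it is not a singleton. The edge $v\pi^{-1}(v)$ belongs to $G_r$, so $v$ prefers it to $e$, as required.

By Theorem~\ref{thm:bck} applied to $G-Z$, the pairing is stable in $G-S$, and $|S|=|Z|+\OPT(G-Z)$. The bound follows from Lemma~\ref{lem:lip}.
\end{proof}

To bound the loss, we use fractional solutions. For $x\in\mathbb R_+^E$ and $e\in E(v)$, let $p_x(v,e)$ be the sum of $x_f$ over the edges $f>_ve$. The \emph{slack} of an edge $e=uv$ and the \emph{gap} of $x$ are
\[
\sigma_x(e)\coloneqq p_x(u,e)+p_x(v,e)+x_e-1,\qquad \gap(x)\coloneqq\sum_{e\in E}x_e\sigma_x(e).
\]
The inequalities $\sigma_x(e)\ge0$ are the usual linear stability constraints. The following identity underlies the duality arguments of~\cite{RRV,AR}: for all $x,y\in\mathbb R_+^E$,
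\begin{equation}\label{eq:id}
2\sum_{e\in E}\bigl(y_e\sigma_x(e)+x_e\sigma_y(e)\bigr)=\sum_{v\in V}\bigl(2x(v)y(v)-x(v)-y(v)\bigr).
\end{equation}
To verify it, write $\sigma_x(e)=\sum_{v\in e}\bigl(p_x(v,e)+x_e/2-1/2\bigr)$, and note that for every vertex $v$,
\[
\sum_{e\in E(v)}y_e\bigl(p_x(v,e)+x_e/2\bigr)+\sum_{e\in E(v)}x_e\bigl(p_y(v,e)+y_e/2\bigr)=x(v)y(v).
\]
For $y=x$ we get
\begin{equation}\label{eq:gap}
2\gap(x)=\sum_{v\in V}x(v)\bigl(x(v)-1\bigr).
\end{equation}
In particular, $\gap$ is a convex function. The next lemma says that approximate solutions determine $U(G)$ approximately.

\begin{Lemma}\label{lem:rural}
Let $x\in\mathbb R_+^E$.
\begin{enumerate}[label=(\alph*)]\itemsep0em
\item If $\sigma_x(e)\ge0$ for every edge $e$, then $\sum_{v\notin U(G)}(1-x(v))^2\le2\gap(x)$.
\item Let $\lambda\in\mathbb R_+^V$ and $B\subseteq V$. Suppose that $x(v)\le1$ for every vertex, $\sigma_x(uv)\ge-\lambda_u-\lambda_v$ for every edge, and $x(v)+\lambda_v\ge1$ for every $v\in B$. Then $|B\cap U(G)|\le3\lambda(V)$.
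\end{enumerate}
\end{Lemma}
\begin{proof}
Take a stable partition $\pi$. Define $y=y^\pi$ by letting each non-singleton $v$ contribute $1/2$ to the edge $v\pi(v)$. Then $y(v)=0$ for $v\in U(G)$, and $y(v)=1$ otherwise. By (i) and (ii), every edge $e$ has an end $v$ with $p_y(v,e)+y_e=1$. Hence $\sigma_y\ge0$, and~\eqref{eq:id} gives
\begin{equation}\label{eq:cmp}
\sum_{v\in V}\bigl(x(v)+y(v)-2x(v)y(v)\bigr)\le-2\sum_{e\in E}y_e\sigma_x(e).
\end{equation}

In case (a), the right-hand side is at most $0$. Adding~\eqref{eq:gap} and using $y(v)^2=y(v)$, we obtain $\sum_v(x(v)-y(v))^2\le2\gap(x)$.

In case (b), the right-hand side of~\eqref{eq:cmp} is at most $2\sum_v\lambda_vy(v)\le2\lambda(V)$. On the left, a vertex of $U(G)$ contributes $x(v)$, and any other vertex contributes $1-x(v)\ge0$. Therefore $|B\cap U(G)|\le\sum_{v\in U(G)}(x(v)+\lambda_v)\le3\lambda(V)$.
\end{proof}

We regard isolating a set $D$ as the truncation in which the vertices of $D$ drop their whole lists.

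\begin{Cor}\label{cor:isolate}
Isolating a set $D\subseteq V$ has loss at most $4|D|$.
\end{Cor}
\begin{proof}
Let $G'$ be the result, let $y=y^\pi$ for a stable partition $\pi$ of $G$, and let $x$ be the restriction of $y$ to the edges of $G'$. Put $\lambda_v=y(v)-x(v)$ for $v\notin D$, and $\lambda_v=0$ for $v\in D$. Then $\lambda(V)\le\sum_{v\in D}y(v)\le|D|$. The assumptions of Lemma~\ref{lem:rural}(b) hold in $G'$ with $B=V\setminus(U(G)\cup D)$. Hence the loss is at most $|D|+|B\cap U(G')|\le4|D|$.
\end{proof}

\section{Edge reduction}
\label{sec:red}

In this section, we show how to remove many edges at a small loss. The procedure is given as Algorithm~\ref{alg:reduce}. The weight of an edge grows while its stability constraint is violated and shrinks while the constraint has slack. In addition, every edge receives a small fixed amount of weight in each step. The rounding in Step~\ref{st:update} only serves to keep the numbers short.

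\begin{algorithm}[h!]
\caption{$\textsc{Reduce}(d,\delta,w)$.}\label{alg:reduce}
\begin{algorithmic}[1]
\Statex \textbf{Input:} An instance $G$, positive integers $d$ and $1/\delta$, and a width $0<w\le1/12$.
\Statex \textbf{Output:} An instance obtained from $G$ by two truncations.
\State Set $\mu\leftarrow\delta/d$, $\eta\leftarrow\delta/1000$ and $T\leftarrow\lceil\eta^{-2}\ln(3/\mu)\rceil$.
\State Isolate the vertices of degree larger than $1/(2\mu)$.\label{st:high}
\State Set $x^0_e\leftarrow\mu$ for every remaining edge $e$.
\For{$t=0,\dots,T-1$}
\State For all $e$, let $x_e^{t+1}$ be $x_e^t\bigl(1-\eta\sigma_{x^t}(e)\bigr)+\eta\mu$, rounded up to an integer multiple of $\eta\mu$.\label{st:update}
\EndFor
\State Set $\bar x\leftarrow\frac1T\sum_{t=0}^{T-1}x^t$ and $x\leftarrow\bar x/(1-37\eta)$.\label{st:avg}
\State Let every vertex $v$ drop the edges $e$ with $p_x(v,e)>1/2+w$.\label{st:cut}
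\end{algorithmic}
\end{algorithm}

\begin{Th}\label{thm:reduce}
Suppose that $\tau(G)\le N$ and $m\le dN$. Then the two truncations of Algorithm~\ref{alg:reduce} have total loss at most $18\delta N/w$. The resulting graph has a set of at most $32wdN$ edges whose removal leaves a graph of maximum degree at most $2$.
\end{Th}

The bound on the number of edges does not involve $\delta$. Hence the loss can be made small without slowing down the decrease in the number of edges. The proof has two parts.

\subsection{Finding a central vector}

\begin{Lemma}\label{lem:central}
Under the assumptions of Theorem~\ref{thm:reduce}, the vector $x$ computed in Step~\ref{st:avg} is positive, satisfies $x_e\sigma_x(e)\ge\mu$ for every edge that remains after Step~\ref{st:high}, and has $\gap(x)\le4\delta N$.
\end{Lemma}
\begin{proof}
We work in the graph obtained in Step~\ref{st:high}, and write $\sigma^t$ for $\sigma_{x^t}$. The update has the form
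\begin{equation}\label{eq:upd}
x_e^{t+1}=x_e^t\bigl(1-\eta\sigma^t(e)\bigr)+\eta r_e^t,\qquad\text{where }\mu\le r_e^t\le2\mu.
\end{equation}

\begin{Claim}\label{cl:bounded}
For every $t$, we have $x^t_e\ge\mu/5$ for all edges and $x^t(v)\le3$ for all vertices. In particular, $-1\le\sigma^t(e)\le5$.
\end{Claim}
\begin{proof}
The bounds hold for $t=0$. Suppose that they hold for $t$. Then $x_e^{t+1}\ge(1-5\eta)\mu/5+\eta\mu=\mu/5$. For a vertex $v$, the degree bound gives $\sum_{e\in E(v)}r_e^t\le1$. Moreover,
\[
\sum_{e\in E(v)}x_e^t\sigma^t(e)\ge\sum_{e\in E(v)}x_e^t\bigl(p_{x^t}(v,e)+x_e^t/2-1\bigr)=\frac{x^t(v)^2}2-x^t(v).
\]
Hence $x^{t+1}(v)\le g(x^t(v))$, where $g(z)=z+\eta(1+z-z^2/2)$. This function is increasing on $[0,3]$, and $g(3)<3$.
\end{proof}

\begin{Claim}\label{cl:slack}
Every edge satisfies $\sigma_{\bar x}(e)\ge\mu/\bar x_e-37\eta$.
\end{Claim}
\begin{proof}
Put $h_t=\mu/x_e^t-\sigma^t(e)$. By Claim~\ref{cl:bounded} we have $|h_t|\le6$, and by~\eqref{eq:upd} we have $x_e^{t+1}/x_e^t\ge1+\eta h_t$. Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$,
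\[
\ln(3/\mu)\ge\ln(x_e^T/x_e^0)\ge\eta\sum_{t=0}^{T-1}h_t-36\eta^2T.
\]
By the choice of $T$, the average of the numbers $h_t$ is at most $37\eta$. As the slack is an affine function of the weights and $z\mapsto\mu/z$ is convex, this average is at least $\mu/\bar x_e-\sigma_{\bar x}(e)$.
\end{proof}

\begin{Claim}\label{cl:gap}
We have $\gap(\bar x)\le3\mu m$.
\end{Claim}
\begin{proof}
Summing~\eqref{eq:upd} over all edges and all steps gives
\[
0\le\sum_ex_e^T\le\mu m+2\eta\mu mT-\eta\sum_{t=0}^{T-1}\gap(x^t).
\]
Since $\eta T\ge1$, the average of the numbers $\gap(x^t)$ is at most $3\mu m$. The claim follows by convexity.
\end{proof}

Let $\kappa=1/(1-37\eta)$, so that $x=\kappa\bar x$. By Claim~\ref{cl:slack},
\[
\sigma_x(e)=\kappa\bigl(\sigma_{\bar x}(e)+1\bigr)-1\ge\kappa\mu/\bar x_e,
\]
and so $x_e\sigma_x(e)\ge\kappa^2\mu\ge\mu$.

As $\eta\le1/1000$, we have $\kappa\le1.04$ and $\kappa^2-1=37\eta\kappa(\kappa+1)\le80\eta$. Summing the inequalities $\bar x(v)\le3$ over a minimum vertex cover gives $\sum_e\bar x_e\le3N$. Thus $\sum_v\bar x(v)^2\le3\sum_v\bar x(v)\le18N$. By~\eqref{eq:gap} and Claim~\ref{cl:gap},
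\[
\gap(x)\le\gap(\bar x)+\frac{\kappa^2-1}2\sum_v\bar x(v)^2\le3\mu m+720\eta N\le4\delta N.\qedhere
\]
\end{proof}

\subsection{Cutting the lists near the median}

Every edge contributes at least $\mu$ to the gap of $x$. We now show that only an $O(w)$ fraction of the gap can come from surviving edges that lie within distance $w$ of the position $1/2$ in a list. The same estimate bounds the loss.

\begin{Lemma}\label{lem:window}
Let $x\in\mathbb R_+^E$ satisfy $x_e\sigma_x(e)\ge\mu>0$ for every edge, let $\Gamma=\gap(x)$, and let $0<w\le1/12$. Let $G'$ be obtained by letting every vertex $v$ drop the edges $e$ with $p_x(v,e)>1/2+w$. This truncation has loss at most $4\Gamma/w$, and $G'$ has a set $F$ of at most $8w\Gamma/\mu$ edges whose removal leaves a graph of maximum degree at most $2$.
\end{Lemma}
\begin{proof}
Note that $x_e>0$ and $\sigma_x(e)>0$ for every edge. As in~\cite{TS}, we represent an edge $e$ at its end $v$ by the open interval
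\[
I(v,e)\coloneqq\bigl(p_x(v,e),\,p_x(v,e)+x_e\bigr).
\]
Apart from finitely many points, the intervals at $v$ partition $[0,x(v)]$. Let $\Omega$ be the set of pairs $(v,a)$ with $a\in I(v,e)$ for some $e\in E(v)$. We measure subsets of $\Omega$ by their total length. For each edge $e=uv$ and each $0<t<x_e$, call the points
\[
\bigl(u,\,p_x(u,e)+t\bigr)\qquad\text{and}\qquad\bigl(v,\,p_x(v,e)+x_e-t\bigr)
\]
\emph{mates}. Passing to the mate is a length-preserving involution of $\Omega$. For a point of $\Omega$, we write $a$ for its second coordinate and $b$ for the second coordinate of its mate. If the point belongs to the edge $e$, then
\begin{equation}\label{eq:ab}
a+b=1+\sigma_x(e)>1.
\end{equation}
Let $J(\theta)$ be the length of the set of points with $a\ge\theta$ and $b\ge1-\theta$. Finally, let $W=[1/2-w,1/2+w]$.

\begin{Claim}\label{cl:flux}
For every $\theta\in[1/4,3/4]$, we have $J(\theta)\le2\Gamma$.
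\end{Claim}
\begin{proof}
The points with $a<\theta$ have total length $\sum_v\min\{x(v),\theta\}$. By the involution, the points with $b<1-\theta$ have total length $\sum_v\min\{x(v),1-\theta\}$. These two sets are disjoint by~\eqref{eq:ab}. Hence
\[
J(\theta)=\sum_vh(x(v)),\qquad\text{where }h(z)=z-\min\{z,\theta\}-\min\{z,1-\theta\}.
\]
By~\eqref{eq:gap}, it suffices to show that $h(z)\le z(z-1)$ for $z\ge0$. By symmetry, assume that $\theta\le1/2$. If $z\le\theta$, then $h(z)=-z\le z(z-1)$. If $\theta\le z\le1-\theta$, then $h(z)=-\theta\le-1/4\le z(z-1)$. If $z\ge1-\theta$, then $h(z)=z-1\le z(z-1)$.
\end{proof}

Let $F$ be the set of edges $e$ of $G'$ that have an end $v$ with $I(v,e)\subseteq W$.

\begin{Claim}\label{cl:sparse}
We have $|F|\le8w\Gamma/\mu$, and every vertex is incident to at most two edges of $G'$ outside $F$.
\end{Claim}
\begin{proof}
Let $e=uv$ be an edge of $G'$. The left endpoint of $I(v,e)$ is at most $1/2+w$. Since $\sigma_x(e)>0$, its right endpoint is larger than $1-p_x(u,e)\ge1/2-w$. So if $e\notin F$, then the half-open interval $[p_x(v,e),p_x(v,e)+x_e)$ contains one of the two endpoints of $W$. This holds for at most two edges at $v$.

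Now let $e=uv\in F$ with $I(v,e)\subseteq W$. Both $p_x(u,e)$ and $p_x(v,e)+x_e$ are at most $1/2+w$, so $\sigma_x(e)\le2w$. By~\eqref{eq:ab}, a point $(v,a)$ with $a\in I(v,e)$ is counted in $J(\theta)$ exactly when $a-\sigma_x(e)\le\theta\le a$. This range of $\theta$ has length $\sigma_x(e)$, and it lies in $[1/2-3w,1/2+w]\subseteq[1/4,3/4]$. Therefore Claim~\ref{cl:flux} gives
\[
\mu|F|\le\sum_{e\in F}x_e\sigma_x(e)\le\int_{1/2-3w}^{1/2+w}J(\theta)\,d\theta\le8w\Gamma.\qedhere
\]
\end{proof}

Let $B=\{v\in V\mid x(v)\ge1/2+w\}$.

\begin{Claim}\label{cl:loss}
We have $|B\cap U(G')|\le3\Gamma/w$.
\end{Claim}
\begin{proof}
Call a point of $\Omega$ \emph{good} if both $a$ and $b$ are at most $1/2+w$. The mate of a good point is good, and every good point has $a\in W$ by~\eqref{eq:ab}. Call a point \emph{bad} if $a\in W$ but the point is not good.

For an edge $e$, the good points of $e$ have the same length at its two ends. Let $z_e$ be this length divided by $2w$. If $z_e>0$, then $e$ is dropped by neither end, so $z$ is supported on $G'$. Let $\lambda_v$ be the length of the set of bad points at $v$, divided by $2w$. Every bad point has $a\ge1/2-w$ and $b>1/2+w$. By Claim~\ref{cl:flux},
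\[
\lambda(V)\le\frac{J(1/2-w)}{2w}\le\frac\Gamma w.
\]

Let $\varphi(s)$ be the length of $W\cap(-\infty,s]$ divided by $2w$. The function $\varphi$ is nondecreasing, and $\varphi(s)+\varphi(1-s)=1$. By the definitions, $z(v)+\lambda_v=\varphi(x(v))$. This value is at most $1$, and it equals $1$ for $v\in B$. Similarly, every edge $e=uv$ satisfies
\[
p_z(u,e)\ge\varphi\bigl(p_x(u,e)\bigr)-\lambda_u,\qquad p_z(v,e)+z_e\ge\varphi\bigl(p_x(v,e)+x_e\bigr)-\lambda_v.
\]
Since $p_x(v,e)+x_e\ge1-p_x(u,e)$, adding the two inequalities gives $\sigma_z(e)\ge-\lambda_u-\lambda_v$. The claim follows from Lemma~\ref{lem:rural}(b), applied to $z$ in $G'$.
\end{proof}

Every vertex that drops an edge belongs to $B$. Thus each vertex counted in the loss lies either in $B\cap U(G')$ or outside $B\cup U(G)$. A vertex of the second kind has $(1-x(v))^2\ge(5/12)^2>1/6$. By Lemma~\ref{lem:rural}(a), there are at most $12\Gamma\le\Gamma/w$ such vertices. Together with Claims~\ref{cl:sparse} and~\ref{cl:loss}, this proves the lemma.
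\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Step~\ref{st:high} isolates at most $4\mu m\le4\delta N$ vertices, so its loss is at most $16\delta N\le2\delta N/w$ by Corollary~\ref{cor:isolate}. By Lemma~\ref{lem:central}, we may apply Lemma~\ref{lem:window} to Step~\ref{st:cut} with $\Gamma\le4\delta N$. The loss of that step is at most $16\delta N/w$, and $|F|\le32w\delta N/\mu=32wdN$.
\end{proof}

\section{Vertex deletion}
\label{sec:del}

We now turn to the search version of the deletion problem of~\cite{BCK}.

\searchprob{min-vertex-del-sr}{A roommates instance $G$ with strict preferences.}{Find a removable set $S$ of minimum size and a stable matching of $G-S$.}

Algorithm~\ref{alg:main} first applies \textsc{Reduce} with a constant width until the graph is sparse. One more call with a small width leaves essentially only paths and cycles. These are cut into short pieces, and each piece is solved exactly. For an integer $d\ge2$ and $0<\eps\le1$, define
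\[
R(d,\eps)\coloneqq\bigl(\eps^{-2}\log^3d+\eps^{-4}\bigr)\log(d/\eps).
\]

\begin{algorithm}[h!]
\caption{Additive approximation for \textsc{min-vertex-del-sr}.}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} An instance $G$, an integer $d\ge2$, and $0<\eps\le1$.
\Statex \textbf{Output:} A set $S\subseteq V$ and a stable matching $M$ of $G-S$.
\State Set $k\leftarrow\max\{3,\lceil\log d\rceil\}$ and $\gamma\leftarrow1/\lceil7000/\eps\rceil$.
\For{$i=k,k-1,\dots,3$}
\State Apply $\textsc{Reduce}(2^i,\gamma/k,1/128)$ to the current instance.\label{st:halve}
\EndFor
\State Apply $\textsc{Reduce}(4,\gamma^2,\gamma)$ to the current instance.\label{st:narrow}
\State Isolate the vertices of degree at least $3$.\label{st:three}
\State Isolate a set $D$ that cuts the remaining paths and cycles into short pieces.\label{st:chop}
\State Compute a stable partition $\pi$ of the current instance, separately in each component.\label{st:solve}
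\State \textbf{return} the set $S$ and the matching $M$ obtained from $\pi$ as in Theorem~\ref{thm:assemble}.
\end{algorithmic}
\end{algorithm}

Step~\ref{st:chop} has two versions. In the \emph{deterministic} version, the vertices of each path and cycle are numbered consecutively from $1$, and $D$ consists of those whose number is divisible by $1/\gamma$. The remaining components have at most $2/\gamma$ vertices. In the \emph{randomized} version, every non-isolated vertex is marked independently with probability $\gamma$. Put $\ell=\lceil\gamma^{-1}\ln(1/\gamma)\rceil$. Then $D$ consists of the marked vertices, together with the vertices that lie in a component with more than $2\ell$ vertices after the marked ones are removed.

\begin{Th}\label{thm:main}
Let $G$ be a roommates instance with strict preferences, let $d\ge2$ be an integer, let $0<\eps\le1$, and put $N=\max\{\tau(G),m/d\}$. Algorithm~\ref{alg:main} always returns a set $S$ and a stable matching of $G-S$. Furthermore, the following hold.
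\begin{enumerate}[label=(\alph*)]\itemsep0em
\item The deterministic version satisfies $|S|\le\OPT(G)+\eps N$. For $d\le n$ and $\eps\ge1/n$, it runs in parallel time $O(R(d,\eps)\log n)$ on $O(n+m)$ processors.
\item The randomized version satisfies $\mathbb E|S|\le\OPT(G)+\eps N$. It runs as a distributed algorithm in $O(R(d,\eps))$ rounds, with messages of $O(\log(nd/\eps))$ bits.
\end{enumerate}
\end{Th}
\begin{proof}
The instance is only ever changed by truncations, so $M$ is stable in $G-S$ by Theorem~\ref{thm:assemble}. We first bound the total loss, and then the running time.

\begin{Claim}\label{cl:total}
The total loss is at most $3500\gamma N$. In the randomized version, this holds in expectation.
\end{Claim}
\begin{proof}
All graphs that occur are subgraphs of $G$, so they have a vertex cover of size at most $N$. We show that the call in Step~\ref{st:halve} with parameter $2^i$ starts with at most $2^iN$ edges. This holds for $i=k$. If it holds for some $i\ge3$, then by Theorem~\ref{thm:reduce} the call ends with at most
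\[
2N+\frac{32}{128}\,2^iN\le2^{i-1}N
\]
edges. Hence Theorem~\ref{thm:reduce} applies to every call in the loop, and Step~\ref{st:narrow} starts with at most $4N$ edges. The loop has total loss at most $k\cdot18\cdot128\,\gamma N/k=2304\gamma N$.

Step~\ref{st:narrow} has loss at most $18\gamma N$. After it, the removal of at most $128\gamma N$ edges would leave maximum degree at most $2$. So Step~\ref{st:three} isolates at most $256\gamma N$ vertices, and its loss is at most $1024\gamma N$ by Corollary~\ref{cor:isolate}.

At the start of Step~\ref{st:chop}, there are at most $3N$ non-isolated vertices. The deterministic version therefore has $|D|\le3\gamma N$. In the randomized version, an unmarked vertex can belong to $D$ only if it is followed by $\ell$ distinct unmarked vertices in one of the two directions along its path or cycle. This has probability at most $2(1-\gamma)^\ell\le2\gamma$, so $\mathbb E|D|\le9\gamma N$. In both versions, the expected loss of the step is at most $36\gamma N$.

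The four bounds add up to $3382\gamma N$.
\end{proof}

Since $7000\gamma\le\eps$, the bounds on $|S|$ follow from Claim~\ref{cl:total} and Theorem~\ref{thm:assemble}.

\begin{Claim}\label{cl:time}
The algorithm can be implemented within the stated resource bounds.
\end{Claim}
\begin{proof}
Each call in Step~\ref{st:halve} performs $O(k^2\eps^{-2}\log(d/\eps))$ updates of the weight vector, and Step~\ref{st:narrow} performs $O(\eps^{-4}\log(2/\eps))$. The total is $O(R(d,\eps))$. Within a call, each $x_e^t$ and each $p_{x^t}(v,e)$ is an integer multiple of $\eta\mu$, and is at most $3$ by Claim~\ref{cl:bounded}. Thus the updates and the comparisons in Step~\ref{st:cut} of Algorithm~\ref{alg:reduce} can be carried out exactly, using integers of $O(\log(d/\eps))$ bits.

In the parallel model, an update consists of computing prefix sums along all lists, followed by a constant number of operations per edge. Removed edges are kept with weight $0$. An update, or a truncation, takes $O(\log n)$ time on $O(n+m)$ processors. Step~\ref{st:chop} takes $O(\log n)$ time by list ranking. Afterwards, a single processor handles each component in $O(\gamma^{-2})$ time by Theorem~\ref{thm:tan}.

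In the distributed model, both ends of $e$ store $x_e^t$. An update takes one round, in which each vertex $v$ sends $p_{x^t}(v,e)$ along each of its edges $e$. A truncation also takes one round. In Step~\ref{st:chop}, each vertex explores its path or cycle up to distance $2\ell+1$. In Step~\ref{st:solve}, it learns its whole component by pipelining, and all vertices of the component run the same deterministic computation. These steps take $O(\ell)$ rounds. Every vertex knows whether it has ever dropped an edge, so it can determine its output.
\end{proof}

This completes the proof of the theorem.
\end{proof}

If $d$ is at least the average degree, then $N\le n$. If $d$ is at least the maximum degree, then $N=\tau(G)$. The choice $d=n$ gives the following.

\begin{Cor}\label{cor:nc}
Given a roommates instance with strict preferences and $1/n\le\eps\le1$, a set $S$ with $|S|\le\OPT(G)+\eps\tau(G)$ and a stable matching of $G-S$ can be found deterministically in parallel time $O(\eps^{-2}\log^5n+\eps^{-4}\log^2n)$ on $O(n+m)$ processors. For a marriage instance, $|S|$ is at most $\eps$ times the number of agents covered by a stable matching of $G$.
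\end{Cor}
\begin{proof}
Only the last sentence needs an argument. A marriage instance has $\OPT(G)=0$ by~\cite{GS}, and the agents covered by a stable matching form a vertex cover.
\end{proof}

\begin{Rem}
Corollary~\ref{cor:nc} also applies to the hospitals/residents problem. Replace each hospital by its seats, and let the residents rank the seats of a hospital consecutively in a fixed order. Deleting a seat then means lowering a capacity by one. We obtain an assignment that is stable after removing at most $2\eps a$ residents and seats in total, where $a$ is the number of residents assigned in a stable solution of the original instance.
\end{Rem}

\begin{Rem}
The error cannot be reduced to $n^{1-c}$ for a constant $c>0$ unless stable marriage can be solved exactly in NC. Indeed, given a marriage instance with $j\ge2$ agents, take $q=j^{\lceil1/c\rceil}$ disjoint copies of it. Then $n=qj$ and $n^{1-c}<q$. Hence some copy loses no agent, and the matching returned on that copy is stable.
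\end{Rem}

\begin{Rem}
In Theorem~\ref{thm:main}(b), $\Omega(1/\eps)$ rounds are necessary already for $d=2$. Consider a path $v_0,\dots,v_L$ in which every vertex prefers its neighbor of smaller index, and the same instance without the edge $v_0v_1$. Each has a unique stable matching, and $v_L$ is covered in exactly one of the two. If $\eps L<1/2$, then on both instances $S$ must be empty with probability larger than $1/2$. So $v_L$ has to distinguish them, which takes $L-1$ rounds. We do not know the optimal dependence on $\eps$ or on $d$.
\end{Rem}

\section{Estimation from queries}
\label{sec:est}

Finally, we consider algorithms that read only a small part of the instance. The algorithm knows the vertex set. A \emph{query} asks for the degree of a vertex, or for the neighbor at a given position of its list.

\searchprob{estimate-vertex-del-sr}{An integer $d\ge2$, a number $0<\eps\le1$, and query access to a roommates instance $G$ with strict preferences and at most $dn$ edges.}{Output a number that is within $\eps n$ of $\OPT(G)$ with probability at least $2/3$.}

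\begin{Th}\label{thm:est}
\textsc{estimate-vertex-del-sr} can be solved with $(d/\eps)^{O(R(d,\eps))}$ queries.
\end{Th}
\begin{proof}
We simulate the distributed algorithm around random vertices, following Parnas and Ron~\cite{PR}. Let $\Delta=8d/\eps$, and let $G'$ be obtained by isolating the vertices of degree larger than $\Delta$. There are at most $\eps n/4$ such vertices, so $|\OPT(G')-\OPT(G)|\le\eps n/4$ by Lemma~\ref{lem:lip}.

Let $S$ be the output of the randomized version of Algorithm~\ref{alg:main} on $G'$, with parameters $d$ and $\eps/4$. The set $S$ is always removable and $N\le n$, so Theorem~\ref{thm:main}(b) gives
\[
\OPT(G')\le\mathbb E|S|\le\OPT(G')+\eps n/4.
\]
The ratio $\mathbb E|S|/n$ is the probability that a uniformly random vertex $v$ belongs to $S$. Whether $v\in S$ depends only on the vertices within distance $O(R(d,\eps))$ of $v$ in $G'$, on their lists, and on their random bits. A list of $G'$ can be read with $O(\Delta)$ queries to $G$. Hence the event $v\in S$ can be sampled with $\Delta^{O(R(d,\eps))}$ queries. By Hoeffding's inequality, $O(\eps^{-2})$ independent samples estimate its probability within $\eps/4$, with probability at least $2/3$. Multiplying the estimate by $n$ gives a total error of at most $3\eps n/4$.
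\end{proof}

\begin{Cor}\label{cor:test}
Among roommates instances with strict preferences and at most $dn$ edges, those with a stable matching can be distinguished from those with $\OPT(G)\ge\eps n$, with error probability at most $1/3$ in both cases, using a number of queries that depends only on $d$ and $\eps$.
\end{Cor}
\begin{proof}
Apply Theorem~\ref{thm:est} with $\eps/3$, and accept if the estimate is at most $\eps n/2$.
\end{proof}

\begin{Rem}
In the bounded-degree model of property testing~\cite{GR}, distance is measured by edge modifications. If the maximum degree is at most $\Delta$, then removing at most $\Delta\cdot\OPT(G)$ edges creates a stable matching. So an instance that requires $\eps\Delta n$ modifications has $\OPT(G)\ge\eps n$, and Corollary~\ref{cor:test} gives a tester with two-sided error in that model as well.
\end{Rem}

\end{document}
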